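\documentclass[12pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Sm}{S_{max}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On the tradeoff of average delay and average power for fading links with indivisible packets of unequal lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a point-to-point link with finitely many IID fade states and IID packet arrivals at rate $\lambda$. Its average power may exceed the minimum needed for stability by a small amount $V$. For packets of equal length, Vineeth and Mukherji identified three cases for $\lambda$, in which the minimum average delay is finite, of order $\log(1/V)$, or of order $1/V$. We determine what becomes of these cases when the lengths are IID uniform on $[1,1+\delta]$, for any sufficiently small fixed $\delta>0$. Packets may be reordered but not split. The power function is smooth, has positive curvature, and satisfies a no-ties condition that is automatic without fading. We obtain lower bounds over all policies, and policies that match them up to constant factors. The finite and $1/V$ cases are unchanged. The logarithmic case splits in two: the delay is $\Theta(\log(1/V)/\sqrt V)$ if minimum-power operation uses batches of exactly two packets, and $\Theta(1/\sqrt V)$ if it does not. Without fading and for non-integer $\lambda$, the first order holds for $1<\lambda<3$ and the second for $\lambda>3$.
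\end{abstract}

\section{Introduction}

We study how fast the minimum average delay on a fading link diverges as the excess $V$ of the power budget, over the minimum power needed for stability, decreases to zero.

Vineeth and Mukherji \cite{vm} compared the two usual models for this problem. In their I-model, the queue holds indivisible packets of one length. In their R-model, it holds a fluid that is served at a strictly convex cost. They found that the models disagree. R-model has delay $\Omega(1/\sqrt V)$. I-model has finite delay at low arrival rates (Case 1), delay $\Omega(1/V)$ at the corners of the minimum power curve (Case 3), and delay $\Omega(\log(1/V))$ at all other rates (Case 2). They concluded that a packet link is better approximated by a fluid with a piecewise linear cost.

Packets are often both indivisible and of varying length. We therefore change I-model in one respect, by drawing the lengths uniformly from $[1,1+\delta]$, and ask how far the bounds of \cite{vm} can then be raised. For small fixed $\delta>0$, and under the assumptions of Section \ref{sec:model}, we find the exact order for every arrival rate. In Cases 1 and 3 the orders cannot be raised. In Case 2 the delay becomes polynomial in $1/V$, and its order depends on whether the transmitter has to send packets in \emph{pairs}. Single packets, and batches of three or more, give the order $1/\sqrt V$. Pairs give $\log(1/V)/\sqrt V$, which exceeds even the Berry--Gallager lower bound for the fluid model.

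\subsection{Related work}

Table \ref{tab:known} lists the relevant known results. In all of them, the backlog of a link is described by a single number. The lower bounds of \cite{vm} are for monotone stationary policies. The logarithm in the fluid upper bound of \cite{neely} belongs to a particular policy, and our results do not imply that it is needed in that model. A single indivisible packet with a deadline is studied in \cite{lee}. We know of no earlier determination of the order of the tradeoff for indivisible packets with a continuous length distribution.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Model & Lower bound & Upper bound\\
\hline
Fluid, strictly convex power & $\Omega(1/\sqrt V)$ \cite{bg} & $O(\log(1/V)/\sqrt V)$ \cite{neely}\\
Equal lengths, Case 2 & $\Omega(\log(1/V))$ \cite{vm} & $O(\log(1/V))$ \cite{neely}\\
Equal lengths, Case 3 & $\Omega(1/V)$ \cite{vm} & $O(1/V)$ \cite{neely}\\
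M/M/1 arrival control, strictly concave reward, large market & $\Omega(1/\sqrt V)$ \cite{qv} & $O(1/\sqrt V)$ \cite{qv}\\
\hline
\end{tabular}
\caption{Known bounds on the minimum average queue length.}
\label{tab:known}
\end{table}

Our methods are closer to those of random matching and bin packing. The logarithm in our lower bound comes from the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{akt}. The device of treating time as a second coordinate is used by Shor \cite{shor} for online bin packing, and by Kanoria \cite{k1} for dynamic matching on a line. With a stock of $B$ points, \cite{k1} places the mean matching distance between the orders $\log B/B$ and $\log^2B/B$, and \cite{k2} closes that gap. For pairs we need a mean \emph{square} bound of this kind. We prove it directly, and make no claim of novelty for the order $\log B/B$.

For larger batches we reserve places in partly filled batches, as is done in stochastic bin packing \cite{cw}. We also use distributions with a constant sum, which go back to Gross and Wagner \cite{gw} and are studied under the name of complete mixability \cite{pww}. Our control of the queue levels grows stronger near the boundaries, an idea also used in \cite{qv}.

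\subsection{Overview of the paper}

Section \ref{sec:model} describes the model. Section \ref{sec:prelim} defines the cases, expresses the excess power as a non-negative cost per slot, and states two lemmas on forming batches. Section \ref{sec:main} gives the main theorem, the intuition for it, and the bounds from which it follows. Section \ref{sec:concl} concludes. The proofs are in the appendices.

\subsection{Notation and conventions}

The letter $C$ denotes a positive constant that may change from line to line. Constants, including those in $O$, $\Omega$ and $\Theta$, may depend on all model parameters, among them $\delta$ and $\lambda$. They do not depend on $V$ or on the policy. We write $f\asymp g$ if $g/C\le f\le Cg$. For a random sequence $Y[m]$, we write
\[
\avg Y=\limsup_{M\to\infty}\frac1M\sum_{m=1}^M\E Y[m].
\]

\section{System model}\label{sec:model}

\subsection{Indivisible packets of unequal lengths}

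In slot $m\ge1$, $A[m]$ packets arrive. The $A[m]$ are IID and at most $A_{max}$, with mean $\lambda\in(0,\Sm)$ and $\Pr\{A[1]=0\}>0$. A packet has length $1+\delta X$, where $0<\delta\le1$. We call $X$ the \emph{size} of the packet. Sizes are IID and uniform on $[0,1]$. The fade states $H[m]$ are IID on a finite set $\mathcal H$, with probabilities $\pi_H(h)>0$. Arrivals, sizes and fade states are independent.

The queue starts empty, and $Q[m]$ is the number of packets in it at the end of slot $m$. In slot $m$ the transmitter observes $H[m]$ and sends a batch of at most $\Sm$ whole packets, chosen freely from the $Q[m-1]$ that are waiting. The new arrivals then join the queue. A \emph{policy} makes this choice as any randomized function of the history, which includes the lengths of the packets that have arrived.

A batch of total length $s$ costs power $P(h,s)$ in fade state $h$. With primes denoting derivatives in $s$, we assume the following.
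\begin{description}
\item[C1:] $P(h,0)=0$, and $P(h,\cdot)$ is increasing and twice continuously differentiable on $[0,2\Sm]$, with $P''>0$.
\item[C2:] As $(h,k)$ ranges over $\mathcal H\times\{1,\dots,\Sm\}$, the increments $P(h,k)-P(h,k-1)$ are distinct, and so are the slopes $P'(h,k)$.
\end{description}
If $|\mathcal H|=1$, then C1 implies C2. Setting $\delta=0$ would give I-model.

\subsection{The tradeoff problem}

For a policy, let $\Qb=\avg Q$, and let $\Pb$ be the corresponding average of the power. Let $c_\delta(\lambda)$ be the infimum of $\Pb$ over policies with $\Qb<\infty$. We study
\[
Q^*(V)=\inf\{\Qb:\ \Pb\le c_\delta(\lambda)+V\}
\]
as $V\downarrow0$, where the infimum is over all policies. Average delay is obtained by dividing by $\lambda$.

\section{Asymptotic analysis -- Preliminaries}\label{sec:prelim}

\subsection{Cases}

List the increments in C2 in increasing order, and give the increment of $(h,k)$ the weight $\pi_H(h)$. Let $0=a_1<a_2<\cdots$ be the partial sums of the weights, the last of which is $\Sm$. These are the corners of the minimum power curve of I-model.

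If $a_p<\lambda<a_{p+1}$, let $\theta$ be the $p$th increment. If $\lambda=a_p$, let $\theta$ be the mean of the $(p-1)$th and $p$th increments. A \emph{mode} is a pair $(h,k)$ of a fade state and a number of packets. It is \emph{efficient} if $k$ minimizes $P(h,k)-\theta k$ over $\{0,\dots,\Sm\}$.

If $\lambda=a_p$, each state $h$ has one efficient mode, to which we give the \emph{frequency} $\pi_H(h)$. Otherwise the same holds in all states but one. The exceptional state $h_*$ has two efficient modes, $(h_*,k_*)$ and $(h_*,k_*+1)$, with frequencies $a_{p+1}-\lambda$ and $\lambda-a_p$. In both situations, these frequencies serve $\lambda$ packets per slot.

An efficient mode with $k\ge1$ is a \emph{class}. The cases are those of \cite{vm}, with the second one subdivided.
\begin{itemize}
\item Case 1: $\lambda<a_2$.
\item Case 2a: $a_p<\lambda<a_{p+1}$ for some $p>1$, and some class has $k=2$.
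\item Case 2b: $a_p<\lambda<a_{p+1}$ for some $p>1$, and no class has $k=2$.
\item Case 3: $\lambda=a_p$ for some $p>1$.
\end{itemize}
In Cases 2a and 2b there are at least two classes.

\subsection{The excess power}

Number the classes $(h_j,k_j)$, with frequencies $p_j$, in decreasing order of $P'(h_j,k_j)$. Divide $[0,1]$, from left to right, into intervals $I_j$ of length $k_jp_j/\lambda$. Let $\bar x_j$ be the midpoint of $I_j$. The next lemma says that class $j$ should carry the sizes in $I_j$, and that when $k_j\ge2$ all its batches should have the same total length.

\begin{lemma}\label{lem:dual}
There is a $\delta_0>0$, independent of $\lambda$, such that for $0<\delta<\delta_0$ there are a continuous function $\phi$ on $[0,1]$ and a function $\psi$ on $\mathcal H$ for which
\[
R(h;x_1,\dots,x_k)=P\Big(h,k+\delta\sum_ix_i\Big)-\sum_i\phi(x_i)-\psi(h)
\]
has the following properties. If $(h,k)$ is not efficient, then $R\asymp1$. If it is efficient and $k=0$, then $R=0$. If it is class $j$, then
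\begin{equation}\label{eq:R}
R\asymp\I\{k\ge2\}\Big(\sum_i(x_i-\bar x_j)\Big)^2+\sum_i\dist(x_i,I_j).
\end{equation}
Moreover, let $R[m]$ be the value of $R$ in slot $m$. Every policy with $\Qb<\infty$ satisfies $\E Q[M]=o(M)$ and
\begin{equation}\label{eq:excess}
\Pb=\lambda\int_0^1\phi+\E\psi(H[1])+\avg R .
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:dual}. From now on $0<\delta<\delta_0$. Proposition \ref{prop:upper} constructs policies with $\Qb<\infty$ and $\avg R$ arbitrarily small. Hence the constant in \eqref{eq:excess} is $c_\delta(\lambda)$, and the power constraint reads $\avg R\le V$.

\subsection{Forming batches}

The first lemma concerns pairs. A stock holds $B\ge2$ points of $[0,1]$. In each step an independent uniform point $U$ is presented, and a point $U'$ is removed from the stock. A new independent uniform point is then added to the stock.

\begin{lemma}\label{lem:pairs}
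There are a distribution for the initial stock and a removal rule such that, in every step, $\E(U-U')^2\le C\log^2B/B^2$.
\end{lemma}

The second lemma concerns larger batches. Densities on $[-1,1]$, and integrals over it, are taken with respect to the uniform probability measure.

\begin{lemma}\label{lem:mix}
For each $k\ge3$ there is a $\beta_k\in(0,1)$ with the following property. Let $\rho$ be a probability density on $[-1,1]$ with mean zero and $|\rho-1|\le\beta_k$. Then there is a random vector $(Y_1,\dots,Y_k)\in[-1,1]^k$ with $\sum_iY_i=0$ in which each $Y_i$ has density $\rho$.
\end{lemma}

The proofs are in Appendices \ref{app:pairs} and \ref{app:mix}. For $k\ge4$, Lemma \ref{lem:mix} also follows from the density criterion of \cite{pww}. It is false for $k=2$, where $\rho$ has to be symmetric.

\section{Asymptotic analysis}\label{sec:main}

\begin{theorem}\label{thm:main}
For the model of Section \ref{sec:model}, with C1, C2 and a fixed $\delta\in(0,\delta_0)$, as $V\downarrow0$,
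\[
Q^*(V)=\begin{cases}
\Theta(1)&\text{in Case 1},\\
\Theta\big(\log(1/V)/\sqrt V\big)&\text{in Case 2a},\\
\Theta\big(1/\sqrt V\big)&\text{in Case 2b},\\
\Theta(1/V)&\text{in Case 3}.
\end{cases}
\]
\end{theorem}

We first give the intuition for Case 2. With equal lengths, the transmitter steers the queue at no cost by choosing between $k_*$ and $k_*+1$ in state $h_*$. With unequal lengths it can still steer the number of packets, but their composition performs a random walk. Confining that walk to a range $B$ needs a drift of order $1/B$, which by \eqref{eq:R} costs order $1/B^2$. This gives the order $1/\sqrt V$.

For a class with $k\ge3$, Lemma \ref{lem:mix} shows that only the number and the total length of its packets behave in this way. Every other fluctuation of the size distribution can be corrected at no cost. For a class with $k=2$, the size of a packet dictates the size of its partner. There is then a random walk at every scale of sizes, and all of these walks share one buffer. This produces the logarithm.

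\subsection{Asymptotic lower bounds}

\begin{proposition}\label{prop:drift}
In Case 3, $Q^*(V)=\Omega(1/V)$. In Cases 2a and 2b, $Q^*(V)=\Omega(1/\sqrt V)$.
\end{proposition}

\begin{proposition}\label{prop:log}
In Case 2a, $Q^*(V)=\Omega(\log(1/V)/\sqrt V)$.
\end{proposition}

The proofs are in Appendices \ref{app:drift} and \ref{app:log}. They use neither monotonicity nor stationarity of the policy.

\subsection{Asymptotic upper bounds}

\begin{proposition}\label{prop:upper}
In Case 1, some policy has $\Qb<\infty$ and $\avg R=0$. In the other cases, for every large integer $B$, some policy has $\Qb=O(B)$ and
\[
\avg R=\begin{cases}
O(\log^2B/B^2)&\text{in Case 2a},\\
O(1/B^2)&\text{in Case 2b},\\
O(1/B)&\text{in Case 3}.
\end{cases}
\]
\end{proposition}

The proof is in Appendix \ref{app:upper}. Take $B$ to be a large multiple of $\log(1/V)/\sqrt V$, $1/\sqrt V$ or $1/V$ respectively. Since every policy has $\Qb\ge\lambda$, the three propositions give Theorem \ref{thm:main}.

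\begin{remark}
The limits $V\downarrow0$ and $\delta\downarrow0$ do not commute. A policy for I-model can be run while ignoring the lengths, and this changes its power by at most a fixed multiple of $\delta$. The new orders therefore appear only when $V$ is of the order of $\delta$ or smaller.
\end{remark}

\subsection{An example}

The numerical example of \cite{vm} has $\Sm=2$, $\mathcal H=\{0.1,1\}$, $\pi_H(0.1)=0.6$ and $P(h,s)=1.28(10^{s/4}-1)/h^2$. It satisfies C1 and C2, and its interior corners are $0.4$, $0.8$ and $1.4$. The mode $(1,2)$ is a class whenever $\lambda>0.4$. So every arrival rate that has logarithmic delay with equal lengths falls in Case 2a. This includes the rates $0.78$ and $0.82$ plotted in \cite{vm}.

\section{Summary and conclusions}\label{sec:concl}

Table \ref{tab:ours} specializes Theorem \ref{thm:main} to a link without fading, where the efficient batch sizes are $\lfloor\lambda\rfloor$ and $\lceil\lambda\rceil$.

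\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Arrival rate ($\lambda<\Sm$) & Equal lengths \cite{vm,neely} & Lengths uniform on $[1,1+\delta]$\\
\hline
$\lambda<1$ & finite & finite\\
$1<\lambda<3$, $\lambda\ne2$ & $\log(1/V)$ & $\log(1/V)/\sqrt V$\\
$\lambda>3$, not an integer & $\log(1/V)$ & $1/\sqrt V$\\
$\lambda$ an integer & $1/V$ & $1/V$\\
\hline
\end{tabular}
\caption{Order of the minimum average delay for $|\mathcal H|=1$ and small fixed $\delta>0$.}
\label{tab:ours}
\end{table}

The logarithmic tradeoff of I-model can thus be destroyed by an arbitrarily small variation in packet length, while the other two cases survive it. In Case 2a, neither the piecewise linear fluid model nor the square root law gives the correct order.

We have determined orders, and not leading constants. The proofs use the uniform length distribution, the smallness of $\delta$, and C2. We do not claim that the same classification holds without them.

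\appendices

\section{Proofs for Section \ref{sec:prelim}}

\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}

In this proof, $O(\delta)$ terms are uniform in $\delta$ and $\lambda$. If $k_j=1$, let $f_j(x)=P(h_j,1+\delta x)$. If $k_j\ge2$, let $s_j=k_j(1+\delta\bar x_j)$ and
\[
f_j(x)=P(h_j,s_j)/k_j+\delta P'(h_j,s_j)(x-\bar x_j).
\]
For a batch of class $j$, the difference $P(h_j,k_j+\delta\sum_i x_i)-\sum_i f_j(x_i)$ is zero if $k_j=1$. If $k_j\ge2$, it is the gap between $P(h_j,\cdot)$ and its tangent at $s_j$, so by C1 it is $\asymp(\sum_i(x_i-\bar x_j))^2$.

Put $\phi=f_j+e_j$ on $I_j$, with constants $e_j$ that make $\phi$ continuous. This leaves $\phi(0)$ free. We have $f_j'=\delta(P'(h_j,k_j)+O(\delta))$ on $[0,1]$. By C2, for small $\delta$ the ranges of $f_1',f_2',\dots$ are disjoint and in decreasing order. Therefore $f_j(x)+e_j-\phi(x)\asymp\dist(x,I_j)$. Setting $\psi(h_j)=-k_je_j$ now gives \eqref{eq:R}. If $(h,0)$ is efficient, set $\psi(h)=0$.

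Each efficient mode $(h,k)$ thus prescribes
\[
\psi(h)=P(h,k)-k\phi(0)+O(\delta),
\]
where the last term does not depend on $\phi(0)$. In Case 3 there is one prescription for each $h$, and we take $\phi(0)=\theta$. In the other cases, the two prescriptions for $h_*$ agree for exactly one value of $\phi(0)$, and this value is $\theta+O(\delta)$. In all cases, for every mode,
\[
R=P(h,k)-\theta k-\min_{k'}\{P(h,k')-\theta k'\}+O(\delta).
\]
For small $\delta$ this is bounded away from zero on the modes that are not efficient. Since $\theta$ has finitely many possible values, $\delta_0$ can be chosen independently of $\lambda$.

Finally, $Q$ starts at zero and has bounded increments, so $\sum_{m\le M}\E Q[m]\ge(\E Q[M])^2/C$. If $\Qb<\infty$, it follows that $\E Q[M]=o(M)$. The sum of $\phi$ over the packets sent by slot $M$ differs from its sum over the arrivals by at most $CQ[M]$. Summing the definition of $R$ over the slots gives \eqref{eq:excess}. \hfill$\blacksquare$

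\subsection{Proof of Lemma \ref{lem:pairs}}\label{app:pairs}

As in \cite{k1}, we work on the dyadic tree. Let $L=\lceil\log_2B\rceil$, $a=KL$, $n=2a$ and $z(N)=1/(N+n)$. The constant $K\ge1$ is chosen below, and until then $C$ is independent of $K$.

A node $v$ of depth $\ell\le L$ is a dyadic interval of length $|v|=2^{-\ell}$. Nodes of depth $L$ are leaves. Let $N_v$ be the number of stock points in $v$. If $N_v>0$, let $\Pi_v$ be the probability measure on $v$ that gives each leaf a mass proportional to its count, spread uniformly over that leaf.

For a node $v$ that is not a leaf, name its children $v_1,v_2$ so that their counts satisfy $N_1\le N_2$. Put
\[
w=|v|/2,\quad z_i=z(N_i),\quad z_0=z(N_v/2),\quad \Delta=z_1-z_2 .
\]

\emph{The rule.} We modify Lebesgue measure, working down from the root. When a non-empty node $v$ is reached, the measure on it has the form $s_v\,dx+r_v\Pi_v$. At the root, $s_v=1$ and $r_v=0$. We remove a mass $T_v$ uniformly from $v_1$, and add $T_v\Pi_{v_2}$, where
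\[
T_v=wa\Delta\quad\text{if }N_1>0,\qquad T_v=ws_v\quad\text{if }N_1=0 .
\]
Empty nodes are left with no mass, and for them we put $r_v=T_v=0$.

Since $\Delta\le z_1-z(N_v)$, induction gives $1\ge s_v\ge1-az(N_v)\ge\frac12$ on non-empty nodes. So the construction ends with a probability measure $\nu$ that charges exactly the non-empty leaves. Also, at every node that is not a leaf,
\begin{equation}\label{eq:Tr}
T_v\ge wa\Delta,\qquad r_{v_1}+r_{v_2}=r_v+T_v .
\end{equation}
Let $F$ be the distribution function of $\nu$. The rule removes a point from the leaf containing $F^{-1}(U)$.

The leaf counts form a finite Markov chain. The state with all points in the first leaf can be reached from every state, so the stationary law is unique. It is therefore invariant under reflection of the counts within any one node, since the transition probabilities are. We start the chain in this law. We write $\langle\cdot\rangle_\ell$ for the expectation averaged over the nodes of depth $\ell$.

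\emph{Drift at one node.} Let $\Phi=\log z_1+\log z_2-2\log z_0$, a symmetric function of the two counts. Then $\partial_i\Phi=z_0-z_i$. Hence $\sum_i\partial_i\Phi\le0$ and $\sum_i(N_i+n)\partial_i\Phi=0$, and so $\sum_iN_i\partial_i\Phi\ge0$.

For non-empty $v$, the masses $\nu(v_1)$ and $\nu(v_2)$ are $ws_v+r_vN_1/N_v-T_v$ and $ws_v+r_vN_2/N_v+T_v$. The first-order term in the expected change of $\Phi$ is therefore
\[
\sum_i(w-\nu(v_i))\partial_i\Phi\le-T_v\Delta\le-wa\Delta^2 .
\]
For empty $v$, all three expressions are zero. The counts change with probability at most $4w+r_v$, and the second derivatives of $\Phi$ along such a change are at most $Cz_1^2$ in absolute value. Stationarity gives $aw\E\Delta^2\le C\E[(w+r_v)z_1^2]$. Multiplying by $w$ and using $z_1\le1/n$, we obtain
\begin{equation}\label{eq:node}
a\,\E[w^2\Delta^2]\le C\,\E[w^2z_1^2+r_v^2/n^2].
\end{equation}

\emph{Summing over depths.} Define
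\[
\mu_\ell=\langle|v|^2z(N_v)^2\rangle_\ell,\quad
d_\ell=\langle w^2\Delta^2\rangle_\ell,\quad
g_\ell=\langle w^2nz_0^3\rangle_\ell,\quad
t_\ell=\langle T_v^2\rangle_\ell .
\]
Since $z_0$ is the harmonic mean of $z_1$ and $z_2$, we have $(z_1^2+z_2^2)/2\le z_0^2+\Delta^2$. By convexity, $4z(N_v)^2=(1/z_0-n/2)^{-2}\ge z_0^2+nz_0^3$. Thus
\[
\mu_{\ell+1}+g_\ell\le\mu_\ell+d_\ell .
\]
With $D=\sum_{\ell<L}d_\ell$, both $\max_\ell\mu_\ell$ and $\sum_\ell g_\ell$ are at most $\mu_0+D$.

Suppose that $N_1=0$. If $N_2\ge n$ then $\Delta\ge1/(2n)$, and otherwise $z_0\ge1/(2n)$. It follows that at every node $T_v^2\le8n^2w^2(\Delta^2+nz_0^3)$, and so
\[
\sum_\ell t_\ell\le8n^2(\mu_0+2D).
\]
By \eqref{eq:Tr}, $\langle r_v^2\rangle_{\ell+1}\le\frac34\langle r_v^2\rangle_\ell+\frac32t_\ell$. Hence $\sum_\ell\langle r_v^2\rangle_\ell\le6\sum_\ell t_\ell$.

Now average \eqref{eq:node} over each depth and sum over $\ell<L$, using $\langle w^2z_1^2\rangle_\ell\le2\mu_{\ell+1}$. This gives $aD\le C_0L(\mu_0+D)$, with an absolute constant $C_0\ge1$. Take $K=2C_0$. Then $D\le\mu_0\le B^{-2}$, and
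\begin{equation}\label{eq:t}
\sum_\ell t_\ell\le24n^2/B^2 .
\end{equation}

\emph{The cost.} Since $\int_0^1(F-x)^2\,d(F-x)=0$, we have
\[
\E(F^{-1}(U)-U)^2=\E\int_0^1(F(x)-x)^2dx .
\]
Write $F(x)-x=\sum_\ell G_\ell(x)$, where $G_\ell$ is the distribution function of the signed measure added at depth $\ell$. On a node $v$ of that depth, $|G_\ell|\le T_v$.

Let $\ell'<\ell$, and let $v$ have depth $\ell$. Reflecting the counts in $v$ reverses the sign of $\int_vG_\ell$, and does not change the value of $G_{\ell'}$ at the left end of $v$. The product of these two quantities therefore has mean zero. Hence
\[
\Big|\E\int_0^1G_{\ell'}G_\ell\Big|\le\langle o_vT_v\rangle_\ell ,
\]
where $o_v$ is the oscillation of $G_{\ell'}$ on $v$. Within a node $v'$ of depth $\ell'$, the $o_v$ sum to at most $2T_{v'}$. So $\langle o_v^2\rangle_\ell\le4\cdot2^{\ell'-\ell}t_{\ell'}$, and the last display is at most $2^{(\ell'-\ell)/2}(t_{\ell'}+t_\ell)$.

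It follows that $\E\int(F-x)^2\le C\sum_\ell t_\ell$. Since $|U'-F^{-1}(U)|\le1/B$, the lemma follows from \eqref{eq:t}. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:mix}}\label{app:mix}

We may permute the coordinates at random, so only the average of the $k$ marginals matters. Let $\sigma$ be the uniform probability measure on $\mathcal Z=\{y\in[-1,1]^k:\sum_iy_i=0\}$. Since $k\ge3$, its one-dimensional marginal density $f$ is symmetric, bounded, and bounded away from zero. Its two-dimensional marginals have bounded densities.

\emph{A base law.} We first find a law $\sigma_0\ge\epsilon\sigma$ on $\mathcal Z$ with uniform marginals, for some $\epsilon>0$. For $k=3$, we average two laws from \cite{gw}.

The first is the law of the inner products of a uniform point on the unit sphere of $\mathbb R^3$ with three unit vectors that sum to zero. Its marginals are uniform by Archimedes' theorem. Its density is bounded away from zero near the origin.

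The second has density proportional to $r=\max_i|y_i|$ on the hexagon $\mathcal Z$. Under it, $r$ has Lebesgue density $3r^2$. Given $r$, the variable $|y_1|$ equals $r$ with probability $1/3$, and is otherwise uniform on $[0,r]$. So $|y_1|$ has Lebesgue density $y^2+\int_y^12r\,dr=1$, and by symmetry the marginals are uniform.

For even $k$, add to $\epsilon\sigma$ the law of $k/2$ pairs $(Y,-Y)$, with weight $1-\epsilon$. Here $Y$ has the symmetric density $f_\epsilon=(1-\epsilon f)/(1-\epsilon)$. For odd $k\ge5$, use instead one triple as above and $(k-3)/2$ pairs with density $(kf_\epsilon-3)/(k-3)$. These densities are non-negative for small $\epsilon$.

\emph{Perturbing the marginals.} On $L^2(f)$, define
\[
(\mathcal Tu)(y)=\E_\sigma\Big[\sum_iu(Y_i)\,\Big|\,Y_1=y\Big].
\]
This operator is self-adjoint, and $\mathcal T$ minus the identity is an integral operator with a bounded kernel. By the Fredholm alternative, $\mathcal T$ has a bounded inverse on the orthogonal complement of its null space.

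The quadratic form of $\mathcal T$ is $\E_\sigma(\sum_iu(Y_i))^2/k$. So a null vector satisfies $\sum_iu(y_i)=0$ almost everywhere on $\mathcal Z$. Use $y_1,\dots,y_{k-1}$ as coordinates, and apply $\partial_1\partial_2$ in the sense of distributions. This gives $u''=0$ on $(-1,1)$. Hence the null space consists of the multiples of $y$.

Because $\rho$ has mean zero, $(\rho-1)/f$ is orthogonal to $y$ in $L^2(f)$. So we can solve $\mathcal Tu=(\rho-1)/f$ with $\|u\|_2\le C\beta_k$. The boundedness of the kernel then gives $\|u\|_\infty\le C\beta_k$. The signed measure $(\sum_iu(y_i))\sigma(dy)$ has marginal densities $\rho-1$. For small $\beta_k$, adding it to $\sigma_0$ gives a probability measure with the required marginals. \hfill$\blacksquare$

\section{Proofs for Section \ref{sec:main}}

In the first two subsections, we fix a policy with $\Qb<\infty$ and $\avg R\le V\le1$.

\subsection{Proof of Proposition \ref{prop:drift}}\label{app:drift}

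We use a drift argument in the spirit of \cite{bg}. Suppose that $|W[m]|\le Q[m]$ and
\[
W[m]=W[m-1]+\xi[m]-u[m].
\]
Suppose also that the $\xi[m]$ are bounded and identically distributed, with mean zero and positive variance, and that $\xi[m]$ is independent of $W[m-1]$. We claim that
\begin{equation}\label{eq:drift}
\avg|u|\ge\frac1{C(\Qb+1)} .
\end{equation}

Let $b=2\Qb+\|\xi\|_\infty$ and $F(w)=\sqrt{b^2+w^2}$. Then $F$ is convex and $1$-Lipschitz, and $F''\ge1/(12b)$ on $[-2b,2b]$. Therefore
\[
\E F(W[m])-\E F(W[m-1])\ge\frac{\operatorname{var}\xi}{24b}\Pr\{|W[m-1]|\le b\}-\E|u[m]| .
\]
Sum over $m\le M$ and divide by $M$. The left side tends to zero, since $\E Q[M]=o(M)$. By Markov's inequality, the lower limit of the averaged probabilities is at least $1/2$. This proves \eqref{eq:drift}.

\emph{Case 3.} Let $k(h)$ be the efficient batch size in state $h$, and let $S[m]$ be the number of packets sent. Take $W=Q$, $\xi=A-k(H)$ and $u=S-k(H)$. Lemma \ref{lem:dual} gives $|u|\le CR$, so \eqref{eq:drift} gives $\Qb+1\ge1/(CV)$.

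\emph{Cases 2a and 2b.} Call a transmitted packet a \emph{stray} if its mode is not efficient, or if it is sent in class $j$ while its size lies outside $I_j$. Packets whose size is within $\sqrt V$ of an endpoint of some $I_j$ arrive at rate $O(\sqrt V)$. Any other stray forces $R\ge\sqrt V/C$ in its slot. Hence
\begin{equation}\label{eq:stray}
\text{strays are sent at average rate }O(\sqrt V).
\end{equation}

Suppose that some class $j$ has $k_j\ge2$. Let $g(x)=(x-\bar x_j)\I\{x\in I_j\}$. Let $W$, $\xi$ and $u$ be the sums of $g$ over the queue, the arrivals and the batch sent. In a slot without strays, $|u|\le C\sqrt R$ by \eqref{eq:R}. With \eqref{eq:stray} and Jensen's inequality, this gives $\avg|u|\le C\sqrt V$.

Otherwise all classes have $k_j=1$. There are at least two of them, so one has $h_j\ne h_*$, and then $\lambda|I_j|=\pi_H(h_j)$. Let $W$ count the queued packets with size in $I_j$. Let $\xi$ and $u$ be the numbers of such packets that arrive and that are sent, each reduced by $\I\{H=h_j\}$. Then $u=0$ unless the slot has a stray or a mode that is not efficient. So again $\avg|u|\le C\sqrt V$.

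In both situations, \eqref{eq:drift} gives $\Qb+1\ge1/(C\sqrt V)$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:log}}\label{app:log}

We use the following result of \cite{akt}. Take $N$ red and $N$ blue points, independent and uniform in the unit square. With probability tending to one, every red--blue perfect matching has total length at least $\sqrt{N\log N}/C$.

Let $j$ be a class with $k_j=2$. Number the packets with size in $I_j$ in order of arrival, breaking ties without regard to size. Write their sizes as $\bar x_j+\epsilon_iU_i|I_j|/2$. The $\epsilon_i$ are fair signs, the $U_i$ are uniform on $[0,1]$, and all are independent.

For a \emph{window} of indices $o+1,\dots,o+n$, let
\[
D=\sup_f\sum_{i=o+1}^{o+n}\epsilon_i f\Big(U_i,\frac{i-o}n\Big),
\]
where $f$ ranges over the $1$-Lipschitz functions on the unit square with $|f|\le1$. For large $n$,
\begin{equation}\label{eq:akt}
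\E D\ge\sqrt{n\log n}/C .
\end{equation}
To see this, replace the second coordinates by the order statistics of $n$ independent uniform variables. This changes $\E D$ by $O(\sqrt n)$, and turns the points into an IID uniform sample with independent signs. Discard randomly chosen points of the majority sign until the signs are balanced. This again changes $\E D$ by $O(\sqrt n)$. By Kantorovich duality, the supremum is now the minimum length of a matching between the two signs. So \eqref{eq:akt} follows from \cite{akt}.

Call $\{i,i'\}$ a \emph{proper pair} if these two packets form a batch of class $j$ and have opposite signs. In that slot, $|U_i-U_{i'}|\le C\sqrt R$.

A numbered packet $i$ that is sent outside a proper pair is a stray, or shares a batch with a stray, or is paired with a packet of the same sign. In the last event $R\ge U_i^2/C$, and packets with $U_i\le\sqrt V$ arrive at rate $O(\sqrt V)$. We treat this event as follows. Extend the supremum's bookkeeping by noting that a same-sign pair lies near the left edge of the square, with $U_i+U_{i'}\le C\sqrt R$. To make such pairs cheap, restrict $f$ to vanish on that edge. Let $D_0$ be the supremum that defines $D$, taken instead over the $2$-Lipschitz functions with $f(0,\cdot)=0$. These functions satisfy $|f|\le2$.

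Any $f$ admissible for $D$ is the sum of $f(x,t)-f(0,t)$, which is admissible for $D_0$, and $f(0,t)$. By summation by parts, the second term contributes at most $2\max_{l\le n}|\sum_{i=o+1}^{o+l}\epsilon_i|$, whose mean is $O(\sqrt n)$. So \eqref{eq:akt} holds for $D_0$ as well.

We now bound $D_0$ from above, using the batches sent by slot $M$.
\begin{itemize}
\item A proper pair inside the window contributes at most $C\sqrt R+2|i-i'|/n$.
\item A packet sent in a same-sign pair of class $j$ contributes at most $2U_i\le C\sqrt R$.
\item Every other index contributes at most $2$.
\end{itemize}

Cut the indices into consecutive windows, with an independent uniformly random offset. Sum over the windows contained in $\{1,\dots,\lfloor\lambda|I_j|M/2\rfloor\}$. The indices of the third kind are of three types.
\begin{itemize}
\item Packets that have not arrived, or are still queued, at slot $M$. Their expected number is $o(M)$.
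\item Strays and packets sent with strays. By \eqref{eq:stray}, their expected number is at most $CM\sqrt V+o(M)$.
\item Members of proper pairs that are split between windows. A given pair is split with probability at most $|i-i'|/n$.
\end{itemize}
For a proper pair, $|i-i'|$ is at most $A_{max}$ times one plus the waiting time of the earlier packet. So the sum of $|i-i'|$ over the proper pairs is at most $C(M+\sum_{m\le M}Q[m])$.

Take expectations, divide by $M$, and let $M\to\infty$. For all large $n$, we obtain
\[
\sqrt{\frac{\log n}n}\le C_1\Big(\sqrt V+\frac{\Qb+1}n\Big).
\]
Choose $n=\lfloor\log(1/V)/(4C_1^2V)\rfloor$. For small $V$ we have $n\ge1/V$, so the left side is at least $2C_1\sqrt V$. Hence $\Qb+1\ge n\sqrt V$, which is $\Omega(\log(1/V)/\sqrt V)$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}

In Case 1, the only class is $(h_*,1)$, and idling is efficient in every state. Send one packet whenever $H[m]=h_*$ and the queue is not empty. Then $R[m]=0$ in every slot, and $\Qb<\infty$ because $\lambda<\pi_H(h_*)$.

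In the other cases the policy runs in IID epochs. An epoch starts with an empty queue and an \emph{active phase} of at most $T$ slots. It ends with a \emph{flush}, in which as many packets as possible are sent until the queue is empty. We take $T=B^3$ in Cases 2a and 2b. In Case 3 we take $T=\lceil\epsilon B^2\rceil$, for a small constant $\epsilon$. Each epoch begins with $O(B)$ fictitious \emph{dummy} packets. A dummy that is placed in a batch is omitted from the transmission.

\emph{Step 1: cells and labels.} If $k_j=1$, the interval $I_j$ is one \emph{cell}. Otherwise each half of $I_j$ is a cell. Denote the cells by $J_i$. Each cell has a first-in first-out buffer.

Before each slot, the policy chooses a perturbed partition $(J_i')$ of $[0,1]$, as described in Step 3. An arrival with size in $J_i'$ joins buffer $i$. Its \emph{label} is the image of its size under the increasing affine map from $J_i'$ to $J_i$. Each buffer starts with $(2K+3)B$ dummies that have independent uniform labels. The integer $K$ is fixed in Step 2.

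No decision will depend on a label until its packet is withdrawn from the buffer. So the successive labels withdrawn from buffer $i$ are IID and uniform on $J_i$, each independent of the decisions that precede its withdrawal. Conditional means below are given the fade states, buffer counts, withdrawn labels and random choices so far.

\emph{Step 2: forming batches.} In each active slot the policy selects an efficient mode for the current fade state. If the mode has $k=0$, it idles. If the mode is class $j$, then that class makes one \emph{step}, as follows. Write $k=k_j$.

If $k=1$, withdraw one packet and send it.

If $k=2$, represent each label by its distance from $\bar x_j$, scaled to $[0,1]$. Apply Lemma \ref{lem:pairs} to a stock of $B$ packets from the lower cell, which initially are dummies. A step withdraws one packet from the upper cell, sends it with the selected stock packet, and refills the stock from the lower cell.

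If $k\ge3$, scale $I_j$ to $[-1,1]$ and divide it into $n=2B$ equal bins, with centres $y_b$. Each step creates a \emph{template}, which is a vector in $[-1,1]^k$ with sum zero. The template opens one place in the bin of each of its coordinates. Withdrawn packets fill the places in their own bins, oldest place first, and wait if there is no open place. Let $q_b$ be the number of packets withdrawn into bin $b$ so far, less the number of places opened there.

Let $s(y)=\sgn q_b$ for $y$ in bin $b$. Put $s_0=\int s$ and $s_1=2\int ys$, so that $|s_0|,|s_1|\le1$. Let $\beta=\beta_k/3$. A step consists of three actions.
\begin{itemize}
\item Draw a template from Lemma \ref{lem:mix}, with $\rho=1+\beta(s-s_0-s_1\sgn y)$. This is a probability density with mean zero.
\item Withdraw a $\mathrm{Binomial}(k,(1-\beta s_0-\beta s_1)/2)$ number of packets from the upper cell, and a $\mathrm{Binomial}(k,(1-\beta s_0+\beta s_1)/2)$ number from the lower cell.
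\item Send the packets of one completed template. If there is none, \emph{skip} the slot.
\end{itemize}
The scaled labels of a completed template sum to at most $k/B$ in absolute value. Just after a skip, the number of skips so far equals the number of incomplete templates, which is at most $\sum_b|q_b|$. At any time, the number of withdrawn packets not yet sent is $k$ times the number of skips, plus $\sum_bq_b$.

We next bound $\sum_b|q_b|$. The changes $\Delta_b$ of $q_b$ in one step satisfy, conditionally on the past,
\[
\sum_b|\Delta_b|\le3k,\qquad \E|\Delta_b|\le4k/n,\qquad \E\Delta_b=-(\beta k/n)\sgn q_b .
\]
So the change $d_b$ of $|q_b|$ has mean $-\beta k/n$ when $|q_b|\ge3k$, and mean at most $4k/n$ otherwise.

For a set $\mathcal B$ of bins, let $W_{\mathcal B}=\exp(\alpha\sum_{b\in\mathcal B}|q_b|)$, where $\alpha=\beta/(24k)$. A step multiplies $W_{\mathcal B}$ by at most
\[
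1+\sum_{b\in\mathcal B}(\alpha d_b+3k\alpha^2|\Delta_b|).
\]
Also, $W_{\mathcal B}\le eW_{\mathcal B\setminus b}$ when $|q_b|<3k$. With $\eta=\alpha\beta k/2<1$, the conditional mean of $W_{\mathcal B}$ after the step is therefore at most
\[
\Big(1-\frac{\eta|\mathcal B|}n\Big)W_{\mathcal B}+\frac{C_2}n\sum_{b\in\mathcal B}W_{\mathcal B\setminus b},
\]
for a constant $C_2\ge1$. Since $q=0$ initially, induction on the number of steps gives $\E W_{\mathcal B}\le(C_2/\eta)^{|\mathcal B|}$ for all $\mathcal B$. By Markov's inequality, there is a constant integer $K$ such that, after any number of steps,
\begin{equation}\label{eq:tail}
\Pr\Big\{\sum_b|q_b|>KB\Big\}\le e^{-B}.
\end{equation}

Let $N^+$ and $N^-$ be the numbers of packets withdrawn from the upper and lower cells in $t$ steps. Then $N^++N^-=kt+\sum_bq_b$. Moreover,
\[
\mathcal M=(N^+-N^-)/2-\sum_by_bq_b
\]
is a martingale with bounded increments. Indeed, the bin centre of a withdrawn packet has mean $\pm1/2$ according to its cell. The bin centres of a template have mean zero, since $\rho$ is constant on bins. Thus
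\[
N^\pm=(kt/2\pm\mathcal M)+\sum_b(1/2\pm y_b)q_b .
\]
We call $kt/2\pm\mathcal M$ the \emph{nominal} withdrawals. They differ from the actual withdrawals by at most $\frac32\sum_b|q_b|$. For classes with $k\le2$, the nominal withdrawals are the actual ones.

\emph{Step 3: controlling the buffers.} Let $Z_i$ be the number of arrivals to buffer $i$ in the epoch, less its nominal withdrawals. Its increments are bounded. If $J_i'=J_i$ and the modes are used with their frequencies, then $Z_i$ has zero drift, because $p_jk_j=\lambda|I_j|$. In Case 3 the policy does exactly this, and we put $v=0$ below.

In Cases 2a and 2b, the policy can give $Z$ any sufficiently small drift vector $v$. Moving a frequency $\tau$ from $(h_*,k_*)$ to $(h_*,k_*+1)$ changes the mean nominal withdrawals by $\tau\omega$, for a fixed vector $\omega$ with $\sum_i\omega_i=1$. We take
\[
\tau=-\sum_iv_i,\qquad |J_i'|=|J_i|+(v_i+\tau\omega_i)/\lambda .
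\]
These lengths sum to one, and the drift of $Z$ is then $v$. The policy uses
\[
v_i=-\kappa G'(Z_i),\qquad G(z)=-\log(1-z^2/B^2),
\]
where $\kappa$ is a large constant.

The active phase ends before slot $T$ if some $|Z_i|$ exceeds $B-B^{1/4}$, or if some class has $\sum_b|q_b|>KB$. Until then, $|v_i|\le\kappa B^{-1/4}$, so the control is feasible for large $B$. Each buffer then holds at least $2B$ packets, counting dummies, so all withdrawals are possible. The total number of packets is $O(B)$, and so is the number of skips.

We show that the phase lasts all $T$ slots with probability at least $1/2$. By \eqref{eq:tail}, the second stopping condition has probability $O(Te^{-B})$. In Case 3, the first has probability at most $C\epsilon$ by Kolmogorov's inequality for martingales.

In Cases 2a and 2b, note that
\[
G'^2\le G''=(B-z)^{-2}+(B+z)^{-2}\le C(G'^2+B^{-2}).
\]
In an active slot, $B\pm Z_i$ change by a factor $1+o(1)$. By Taylor's theorem, the conditional mean increments of $G(Z_i)$ and $e^{2G(Z_i)}$ are at most
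\[
-\kappa G'^2+C_3(G'^2+B^{-2})\qquad\text{and}\qquad
e^{2G}\big[-2\kappa G'^2+C_3(G'^2+B^{-2})\big]
\]
respectively, with $C_3$ independent of $\kappa$. Take $\kappa=C_3+1$. Since $G\ge0=G(0)$, the first bound gives
\begin{equation}\label{eq:v}
\E\sum_{\text{active slots}}|v|^2\le CT/B^2 .
\end{equation}
The second bound is negative when $|Z_i|\ge B/2$, because there $G'^2\ge B^{-2}$. It is $O(B^{-2})$ elsewhere. So $\E e^{2G(Z_i)}=O(B)$ at the end of the phase. If $|Z_i|>B-B^{1/4}$, then $e^{2G(Z_i)}\ge B^{3/2}/4$. The first stopping condition therefore has probability $O(B^{-1/2})$.

\emph{Step 4: performance.} The flush starts with $O(B)$ packets. We have $\lambda<\Sm$ and $\Pr\{A[1]=0\}>0$. The usual linear and quadratic drift bounds therefore show that the flush lasts $O(B)$ slots in expectation, and adds $O(B^2)$ to the expected sum of the queue lengths.

An epoch thus has expected length at least $T/2$, and its expected sum of queue lengths is $O(BT)$. The renewal-reward theorem gives $\Qb=O(B)$.

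Flush slots, skips and batches that contain dummies number $O(B)$ in expectation, and each has $R=O(1)$. In every other slot, either $R=0$ or a full batch of some class $j$ is sent. If its packets have sizes $X_i$ and labels $X_i'$, then \eqref{eq:R} gives
\[
R\le C\,\I\{k_j\ge2\}\Big(\sum_i(X_i'-\bar x_j)\Big)^2+C\sum_i\big[(X_i-X_i')^2+\dist(X_i,I_j)\big].
\]

Charge each term of the last sum to the slot in which its packet arrived. There, the label and the size differ by at most $C|v|$, and the size falls outside the assigned cell with probability at most $C|v|$. The expected charge is thus $O(|v|^2)$ per slot. By \eqref{eq:v}, the expected total is $O(T/B^2)$.

The first term is $O(1/B^2)$ if $k_j\ge3$. If $k_j=2$, its expected sum over at most $T$ steps is $O(T\log^2B/B^2)$, by Lemma \ref{lem:pairs}. The renewal-reward theorem now gives
\[
\avg R\le C\Big(\frac BT+\frac1{B^2}+\I\{\text{some }k_j=2\}\,\frac{\log^2B}{B^2}\Big).
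\]
Substituting the value of $T$ proves the proposition. \hfill$\blacksquare$

\end{document}
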